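# Asynchronous Strongly Convex Learning with Arbitrary Masks and Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study master–worker minimization of a sum of smooth strongly convex losses and a convex regularizer. Each worker message carries only some blocks of coordinates, its *mask*, and arrives after an arbitrary delay. To every sequence of masks and delays we attach a scalar clock $v^k$, defined by a one-line recursion. We give a single-loop algorithm whose relative error is at most $2e^{-v^k/20}$ on every sequence. It needs no randomness, no delay bound and no knowledge of the future. For each message, a worker computes one full local gradient and sends two numbers per masked coordinate.

Conversely, on every fixed sequence, no zero-respecting method can guarantee a relative error below $\frac19e^{-144v^k}$, provided the blocks have large dimension and each worker's smoothness constant is the same on all blocks. In that setting the clock determines the optimal rate, up to a universal factor in the exponent. For $\ell_1$-regularized problems, a variant identifies an enlarged support at an explicit clock value, without non-degeneracy. Messages in both directions then involve only this support.

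## 1 Introduction

**Learning from partial and late messages.** A master and $M$ workers have to solve

$$\min_x\ F(x)=\sum_{i=1}^M\pi_if_i(x)+r(x),\tag{1}$$

where only worker $i$ has access to $f_i$, and the weights $\pi_i>0$ sum to one. Two devices reduce the cost of communication. The master does not wait for slow workers, and each message contains only the coordinates in a mask.

Grishchenko, Iutzeler, Malick and Amini [9] combined them in the algorithm `SPY`. For condition number $\kappa$ and uniformly random masks of density $p$, their bound is of order $(\kappa/p)\log(1/\varepsilon)$ epochs. Their aim was to concentrate the masks on the support that the iterates identify. However, their adaptive variant keeps the factor $1/p$. The journal version [10] needs nearly uniform probabilities, a well-conditioned problem, or an outer proximal loop.

This leaves a basic question. Suppose that masks and delays are arbitrary, and may depend on the iterates and on each other. How much progress do they allow, and can one algorithm always achieve it?

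**Contributions.** We answer this question up to universal constants in the exponent. Let $a_{ij}^k$ be the date of the latest information that the master holds, at time $k$, on block $j$ of worker $i$. For $\mu$-strongly convex and $L$-smooth losses, the clock is defined by

$$\max_j\ \sum_{i=1}^M\pi_i\cosh\big(v^k-v^{a_{ij}^k}\big)=\frac{L}{L-\mu}.$$

Staleness is first averaged over the workers, and then maximized over the blocks.

Our algorithm `SHIFT` has relative error at most $2e^{-v^k/20}$ on every schedule (Theorem 1). Its main new ingredient is that a worker evaluates its gradient at a point shifted along the coordinates that it is *not* going to send.

We prove a lower bound $\frac19e^{-144v^k}$ for each individual schedule (Theorem 3). It concerns zero-respecting methods and blocks of large dimension, and it allows unlimited local computation. The two bounds show that delays and message sizes alone do not determine the complexity. Two schedules can agree on both and still differ in complexity by a factor $\sqrt M$.

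Finally, for $\ell_1$-regularized problems, inactive coordinates can be removed from the messages and from the clock while the algorithm runs (Theorem 5). Once they are removed, sparse messages give the accelerated rate, with no factor $1/p$.

**Outline.** Section 2 reviews related work. Section 3 presents the algorithm, its analysis and the lower bound. Section 4 treats identification, and Section 5 evaluates the clock on examples.

## 2 Related literature

**On sparsification.** Most guarantees rest on a property of each message.

- **Random masks.** Besides [9, 10], the delay-agnostic coordinate method of [25] uses random blocks, assumed independent of the delays. In synchronous systems, independent random compressors can reduce the total communication [11].
- **Contractive compressors.** Error feedback [19, 21] requires each message to capture a fixed fraction of a residual, at least in expectation.

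We assume neither property. Our lower bound does not conflict with [11], because our hard problem is chosen after the masks.

**On identification.** Enlarged supports for degenerate problems were studied in [7]. They were used in [9], under a subexponential growth condition on the epochs. Explicit identification times for the proximal gradient method appear in [18]. Our removal test is a safe screening rule in the spirit of [8].

**On asynchronous distributed optimization.** Delay-independent stepsizes and the analysis by epochs come from [16]. Delays that depend on the sampled coordinates are treated in [5, 22], with stepsizes or parallelism restricted in terms of the delays. Complexity bounds for general computation patterns are given in [23, 24] for stochastic gradients sent in full.

Sliding methods query different summands [12, 14], or two blocks of variables [13], at different frequencies. They choose their own nested schedule, and the bound of [12] for $n$ summands contains a factor $6^n$. Here the schedule is imposed, and it may differ for every pair of a worker and a block.

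We borrow several tools. Acceleration by averaged queries and delayed gradient corrections follows [6, 15]. Storing energy to absorb a delay recalls passivity-based control [2]. The lower bound develops the chain constructions of [3, 17] in the zero-respecting model of [4].

## 3 Distributed algorithm with arbitrary sparsification

### 3.1 The clock and the algorithm

The variable is split into $d$ blocks $x_{[1]},\dots,x_{[d]}$, which may be single coordinates. Put

$$h_i=\pi_i\big(f_i-\tfrac\mu2\|\cdot\|^2\big),\qquad R=r+\tfrac\mu2\|\cdot\|^2,$$

so that $F=\sum_ih_i+R$.

**Assumption 1** (On the problem). *The function $r$ is proper, convex and lower semicontinuous, and $x^0\in\operatorname{dom}r$. There are known constants $\mu>0$ and $\ell_{ij}>0$ such that each $h_i$ is convex and differentiable, and*

$$h_i(y)\le h_i(x)+\langle\nabla h_i(x),y-x\rangle+\sum_j\frac{\ell_{ij}}2\|y_{[j]}-x_{[j]}\|^2\quad\text{for all }x,y.$$

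For $\mu$-strongly convex and $L$-smooth losses with $L>\mu$, one can take $\ell_{ij}=\pi_i(L-\mu)$. In general we set $L=\mu+\max_j\sum_i\ell_{ij}$ and $\kappa=L/\mu$. We write $x^\star$ for the minimizer and $\Gamma=F(x^0)-F(x^\star)$.

**Notation for asynchronous updates.** At time $0$, every worker receives a job with a mask, a subset of $\{1,\dots,d\}$. At time $k\ge1$, worker $i^k$ answers its current job on the blocks of that job's mask. The master updates its variables and sends this worker a new job with mask $S^k$. The sequence of workers and masks is the *schedule*.

Among the jobs of worker $i$ that contain $j$ and have been answered by time $k$, let $a_{ij}^k$ be the sending time of the latest. Let $k^\circ$ be the first time at which all the $a_{ij}^k$ exist.

**The clock.** Let $\psi(t)=\cosh t-1$. Its power series gives

$$\psi(ct)\ge c^2\psi(t)\qquad(c\ge1).\tag{2}$$

Set $v^k=0$ for $k<k^\circ$. For $k\ge k^\circ$, define $v^k\ge v^{k-1}$ by

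$$\max_j\ \sum_{i=1}^M\ell_{ij}\,\psi\big(v^k-v^{a_{ij}^k}\big)=\mu.\tag{3}$$

The dates $a_{ij}^k\le k-1$ are nondecreasing in $k$. Hence the left side is at most $\mu$ at $v^k=v^{k-1}$, and it increases strictly to infinity from there. So $v^k$ is well defined and can be computed online. We use the weights

$$A^k=e^{v^k/20},\qquad\alpha^k=A^k-A^{k-1}.$$

**Reservoirs and accounts.** The master stores the last received value $\hat g_{ij}$ of block $j$ of $\nabla h_i$. It computes proximal points $z^k$ and averages them with the weights $\alpha^k$.

For each block $j$ it keeps a *reservoir*, made of a mass $\beta_j$ and a center $c_j$. To *pour* a mass $b$ at a point $e$ means

$$(\beta_j,c_j)\leftarrow\Big(\beta_j+b,\ \frac{\beta_jc_j+be}{\beta_j+b}\Big).$$

The reservoir lends mass to *accounts*, which cover the unknown errors in $\hat g$. An account for the pair $(i,j)$ is opened at time $0$, and at each later time at which worker $i$ is sent a job containing $j$. An account opened at time $s$ is closed when the next job of $i$ containing $j$, sent after time $s$, is answered. At time $k$ it holds

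$$\omega=\frac{12\ell_{ij}}{A^s},\quad D=A^k-A^s,\quad X=\sum_{s<t\le k}\alpha^tz^t_{[j]},\quad W=\sum_{s<t\le k}(D_t^2-D_{t-1}^2)\,z^t_{[j]},$$

where $D_t=A^t-A^s$. Its mass is $2\omega D^2$. Quotients by $D=0$ are read as $0$.

**Shifted queries.** Smoothness pays for the squared change of a gradient between two consecutive evaluations. A block that stays silent for $n$ jobs accumulates $n$ changes, and the square of their sum can be $n$ times the sum of their squares. Silent periods also differ from block to block. The shifts (7) and (8) below remove this loss for all blocks at once.

**Distributed implementation.**

> **`SHIFT`, master.** Set $(\beta_j,c_j)=(\mu,x^0_{[j]})$ and open the initial accounts. Send $y=x^0$, $A^0=1$ and a mask to every worker. For $k=1,2,\dots$, with $i=i^k$:
>
> **Close.** Receive $(g_{[j]},E_j)$ for each $j$ in the mask of the answered job. Close the account of $(i,j)$ opened before the time at which this job was sent, if there is one. If it has $D>0$, pour its mass $2\omega D^2$ at
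> $$\frac{DX+W-\big(D(g_{[j]}-\hat g_{ij})-E_j\big)/\omega}{2D^2}.\tag{4}$$
> Then set $\hat g_{ij}\leftarrow g_{[j]}$.
>
> **Step.** Compute $v^k$. If $\alpha^k=0$, set $x^k=x^{k-1}$. Otherwise put $D'=D+\alpha^k$ in each open account. With unindexed sums running over the open accounts of block $j$, set
> $$\frac1{\gamma_j}=\mu+\sum\omega(D+2D'),\qquad \bar z_{[j]}=\gamma_j\Big(\sum\omega\big(2(D+D')c_j-X\big)-\sum_{i'}\hat g_{i'j}\Big),\tag{5}$$
> $$z^k=\arg\min_z\Big\{r(z)+\sum_j\frac{\|z_{[j]}-\bar z_{[j]}\|^2}{2\gamma_j}\Big\},\qquad x^k=\frac{A^{k-1}x^{k-1}+\alpha^kz^k}{A^k}.\tag{6}$$
> Subtract $\sum2\omega(D'^2-D^2)$ from $\beta_j$, then pour the mass $\mu\alpha^k$ at $z^k_{[j]}$. Update $D,X,W$.
>
> **Send.** Choose any mask $S^k$. For $j\in S^k$, open an account and set $y_{[j]}=x^k_{[j]}$. For $j\notin S^k$, use the only open account of $(i,j)$ to set
> $$y_{[j]}=x^k_{[j]}+\frac{W/D-X}{A^k}.\tag{7}$$
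> Send $(y,A^k,S^k)$ to worker $i$.

> **`SHIFT`, worker $i$.** Set $g^-=\nabla h_i(x^0)$, $A^-=1$, and $(B_j,u_j,E_j)=(1,0,0)$ for all $j$. On receiving $(y,A,S)$:
>
> 1. Set $\xi_{[j]}=y_{[j]}$ for $j\in S$, and
> $$\xi_{[j]}=y_{[j]}+\frac{B_j}{12\ell_{ij}A}\Big(u_j+\frac{E_j}{A-B_j}\Big)\quad\text{for }j\notin S.\tag{8}$$
> 2. Compute $g=\nabla h_i(\xi)$ and $\delta=g-g^-$. For all $j$, add $\delta_{[j]}$ to $u_j$ and add $(A^--B_j)\delta_{[j]}$ to $E_j$.
> 3. For $j\in S$, send $(g_{[j]},E_j)$ and reset $(B_j,u_j,E_j)\leftarrow(A,0,0)$. Set $(g^-,A^-)\leftarrow(g,A)$.

For block-separable $r$, step (6) is an ordinary proximal step on each block. The master stores $O(M)$ vectors. Downward messages are dense in general, and Section 4 makes them sparse for $\ell_1$ regularization.

### 3.2 Convergence analysis

**Theorem 1** (Convergence rate). *Under Assumption 1, for every schedule and every $K\ge0$, `SHIFT` satisfies*

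$$F(x^K)-F(x^\star)\le2\,e^{-v^K/20}\,\Gamma.$$

The bound holds on each run, so the schedule may depend on the data and on the iterates in any way.

*Proof.* **Step 1: the reservoirs stay positive.** Each iteration preserves the identity $\beta_j+\sum2\omega D^2=\mu A^k$. During step $k\ge k^\circ$, the open accounts of $(i,j)$ are exactly those opened at times in $[a_{ij}^k,k)$. There are at most two of them.

By (2), $(e^{t/20}-1)^2\le2\psi(t/10)\le\psi(t)/50$ for $t\ge0$. Using (3), we get

$$\sum2\omega D'^2=\sum24\,\ell_{ij}A^s\Big(\frac{A^k}{A^s}-1\Big)^2\le\frac{48}{50}A^{k-1}\sum_i\ell_{ij}\psi\big(v^k-v^{a^k_{ij}}\big)<\mu A^{k-1}.$$

So $\beta_j$ is still positive after the subtraction.

**Step 2: an inequality for each worker.** Fix $i$. Let $0=t_0<\dots<t_{N-1}\le K$ be the times up to $K$ at which it is sent a job, and let $\xi_0,\dots,\xi_{N-1}$ be its query points. For the analysis, add $t_N=K$ and $\xi_N=x^K$. Write

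$$A_n=A^{t_n},\quad g_n=\nabla h_i(\xi_n),\quad\delta_n=g_n-g_{n-1},\quad Y_n=A_n(\xi_n-x^{t_n}),$$

so that $Y_0=Y_N=0$. Let $\|\delta\|_i^2=\sum_j\|\delta_{[j]}\|^2/\ell_{ij}$.

The standard inequality for smooth convex functions [17, Theorem 2.1.5], after rescaling the blocks, reads

$$h_i(\xi_n)-h_i(\xi_{n-1})\le\langle g_n,\xi_n-\xi_{n-1}\rangle-\tfrac12\|\delta_n\|_i^2.$$

Multiply it by $A_{n-1}$, and add $A_n-A_{n-1}$ times the inequality $h_i(\xi_n)-h_i(x^\star)\le\langle g_n,\xi_n-x^\star\rangle$. By (6), the vector paired with $g_n$ is

$$\sum_{t_{n-1}<t\le t_n}\alpha^t(z^t-x^\star)+Y_n-Y_{n-1}.$$

Put $G_i^t=g_n$ for $t_{n-1}<t\le t_n$. Summing over $n$, by parts for the terms in $Y$, gives

$$\begin{aligned}A^K\big(h_i(x^K)-h_i(x^\star)\big)\le{}&h_i(x^0)-h_i(x^\star)+\sum_{t=1}^K\alpha^t\langle G_i^t,z^t-x^\star\rangle\\&-\sum_{n=1}^N\Big(\langle\delta_n,Y_{n-1}\rangle+\frac{A_{n-1}}2\|\delta_n\|_i^2\Big).\end{aligned}\tag{9}$$

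**Step 3: a potential.** Say that the *jump* $\delta_n$ occurs at the end of iteration $t_{n-1}$. Book its block $j$ to the most recently opened account of $(i,j)$. Give each account two further variables $u$ and $E$, initially zero. Booking a jump $\delta$ adds $\delta$ to $u$ and $D\delta$ to $E$. Three facts follow from the definitions.

- During step $t\ge k^\circ$, block $j$ of $G_i^t$ equals $\hat g_{ij}$ plus the sum of $u$ over the open accounts of $(i,j)$.
- When an account with $D>0$ is closed, $u=g_{[j]}-\hat g_{ij}$ and $E=E_j$.
- When the worker forms $\xi_{n-1}$ in (8), its variables $u_j,E_j$ contain the jumps booked before $\delta_n$, except for the last one, $\delta_{n-1}$.

In the rest of this step we measure positions from $x^\star$. Thus $z,c,X,W$ stand for $z-x^\star$, $c-x^\star$, $X-Dx^\star$, $W-D^2x^\star$ in the relevant block. This leaves $W/D-X$ unchanged, and also the vector

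$$P=\omega\big(X+(D+2D')z-2(D+D')c\big).$$

Define

$$\Theta=\frac\omega2\Big\|X-\frac u\omega\Big\|^2+\frac\omega2\Big\|\frac{W+E/\omega}{D}\Big\|^2,\qquad\Phi=\sum_j\frac{\beta_j}2\|c_j\|^2+\sum_{\text{open accounts}}\Theta.$$

Note that $W=E=0$ whenever $D=0$. Opening an account does not change $\Phi$. By convexity, pouring a mass $b$ at $e$ increases the reservoir term by at most $\frac b2\|e\|^2$. We examine the three other kinds of events.

*Closing.* The point (4) is $e=\frac1{2D}\big[(X-u/\omega)+(W+E/\omega)/D\big]$. Hence $\omega D^2\|e\|^2\le\Theta$, and $\Phi$ does not increase. If $D=0$, a nonnegative term is simply dropped.

*Stepping.* Write $\alpha=\alpha^t$ and $z=z^t$. The first term of $\Theta$ increases by $\alpha\langle\omega X-u,z\rangle+\frac12\omega\alpha^2\|z\|^2$. By convexity, the second increases by at most $\frac\omega2(D'^2-D^2)\|z\|^2$. The mass lent to this account changes the reservoir term by

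$$-\omega\alpha(D+D')\|c\|^2\le\omega\alpha(D+D')\langle z-2c,z\rangle.$$

These three bounds add up to $\alpha\langle P-u,z\rangle$. Pouring the new mass adds at most $\frac12\mu\alpha\|z\|^2$.

By (5) and (6), the vector with blocks $-\sum_i\hat g_{ij}-\sum P$ is a subgradient of $R$ at $z^t$. We use the $\mu$-strong convexity of $R$ and the first fact above. In the original coordinates, the change of $\Phi$ is at most

$$-\alpha^t\Big(\Big\langle\sum_iG_i^t,\,z^t-x^\star\Big\rangle+R(z^t)-R(x^\star)\Big).\tag{10}$$

*Jumping.* Expanding the two squares shows that booking $\delta_{n[j]}$ increases $\Theta$ by at most

$$\langle\delta_{n[j]},Y'\rangle+\frac{\|\delta_{n[j]}\|^2}\omega,\qquad\text{where }Y'=\frac WD-X+\frac{u+E/D}{\omega}$$

is evaluated just before the jump. For the first jump of an account, $Y'=0=Y_{n-1[j]}$. For a later jump, (7), (8) and the third fact give

$$Y'-Y_{n-1[j]}=(1+\vartheta)\,\delta_{n-1[j]}/\omega,\qquad\vartheta=D_{t_{n-2}}/D_{t_{n-1}}\in[0,1].$$

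The cross terms of one account therefore sum to at most $\frac2\omega\sum\|\delta_{n[j]}\|^2$. Moreover $3/\omega=A^s/(4\ell_{ij})\le A_{n-1}/(4\ell_{ij})$. So all the jumps of worker $i$ together increase $\Phi$ by at most

$$\sum_{n=1}^N\Big(\langle\delta_n,Y_{n-1}\rangle+\frac{A_{n-1}}4\|\delta_n\|_i^2\Big).\tag{11}$$

**Step 4: conclusion.** The potential starts at $\frac\mu2\|x^0-x^\star\|^2\le\Gamma$ and ends nonnegative. Add (9) over the workers, and combine the result with (10) and (11). All the inner products cancel. Since $A^KR(x^K)\le R(x^0)+\sum_t\alpha^tR(z^t)$, we obtain

$$A^K\big(F(x^K)-F(x^\star)\big)+\sum_i\sum_n\frac{A_{n-1}}4\|\delta_n\|_i^2\le2\Gamma,\tag{12}$$

where the inner sum refers to the sequence of worker $i$. This proves the theorem. ∎

To compare with [9], recall its epochs $(k_m)$. One sets $k_0=0$, and $k_{m+1}$ is the first time by which every worker has answered a job sent at or after $k_m$. We call $[k,k']$ a *sweep* if $a_{ij}^{k'}\ge k$ for all $i,j$.

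**Corollary 2.** *Let Assumption 1 hold.*

*(a) If $[0,K]$ contains $m$ successive sweeps, then $F(x^K)-F(x^\star)\le2e^{-m/(15\sqrt\kappa)}\,\Gamma$.*

*(b) Suppose that every worker answers infinitely often, and that each mask contains each block with probability at least $p$, conditionally on the past. The probabilities and the delays may depend on all earlier masks and iterates. With $n=\lceil p^{-1}\log(2Md)\rceil$,*

$$\mathbb E\big[F(x^{k_m})-F(x^\star)\big]\le2\Big(1-\frac1{32\sqrt\kappa}\Big)^{\lfloor m/n\rfloor}\Gamma.$$

*Proof.* Over a sweep, (3) gives $\mu\le(L-\mu)\psi(v^{k'}-v^k)$. Since $1/\cosh t\ge1-t^2/2$, the clock advances by at least $\sqrt{2/\kappa}$. This proves (a).

For (b), the first $n$ jobs sent to a worker from time $k_m$ on are answered by time $k_{m+n}$. Conditionally on the past, they all miss a given block with probability at most $(1-p)^n\le1/(2Md)$. So $[k_m,k_{m+n}]$ is a sweep with conditional probability at least $\frac12$. Over these epochs, $\mathbb E[1/A]$ is therefore multiplied by at most $\frac12(1+e^{-1/(15\sqrt\kappa)})\le1-1/(32\sqrt\kappa)$. ∎

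**Remark 1** (Delays that depend on the masks). Theorem 1 of [9] allows this dependence, but its inequality can then fail. Take two equally weighted workers with

$$f_i(x)=\tfrac12x^\top\begin{pmatrix}1&-2\\-2&5\end{pmatrix}x,\qquad r=0,\qquad x^0=(3,2).$$

Give each worker one independent uniform coordinate, and let a worker holding the first coordinate answer first. With stepsize $\gamma$, `SPY` moves to $(3+\gamma/2,2)$ with probability $3/4$, and to $(3,2-2\gamma)$ otherwise. Thus $\mathbb E\|x^1\|^2>\|x^0\|^2+\gamma/4$, whereas the stated bound is $\|x^0\|^2$. This example does not show that `SPY` diverges.

### 3.3 A matching lower bound for every schedule

A method is *zero-respecting* if it starts from $x^0=0$ and each machine only forms vectors supported on the scalar coordinates that it *knows*.

- A worker knows the supports of the messages it has received and of the gradients of $f_i$ it has computed.
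- The master knows the supports of the messages it has received and of the proximal points of $r$ it has computed, in any diagonal metric.

An answer must be supported in the blocks of its mask. The method may use randomness, dense downward messages, any number of local gradients, and advance knowledge of the schedule. `SHIFT` started at $0$ belongs to this class.

**Theorem 3** (Lower bound). *Fix $\mu>0$, constants $\ell_{ij}=\ell_i>0$, a schedule and a time $K\ge k^\circ$. Suppose that each block has dimension at least $7(K+1)^2$. There is a quadratic problem satisfying Assumption 1, with block-separable $r$, on which the output $\hat x$ of the master at time $K$ in every zero-respecting method satisfies*

$$F(\hat x)-F(x^\star)\ge\tfrac19\,e^{-144v^K}\,\Gamma>0.$$

*If $\max_i\ell_i\le\frac23\sum_i\ell_i$, one can take $r=0$.*

The problem is built on a graph with one *node* for each time in $\mathcal N=\{o,\dots,K\}$, where $o=k^\circ-1$. A node $t\ge k^\circ$ is placed in a block $j(t)$ that attains the maximum in (3) at time $t$. The node $o$ is placed in a block that worker $i^\circ=i^{k^\circ}$ delivers for the first time at $k^\circ$.

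A pair of nodes $s<t$ is *admissible* for worker $i$ if $s\ge a^t_{i\,j(t)}$. Consecutive nodes are always admissible. A *design* consists of a probability vector $\nu$ on $\mathcal N$ and weights $w^i_{st}\ge0$ on admissible pairs. For each worker, the pairs containing a node $s$ must have total weight at most $\nu_s$.

**Lemma 4.** *Let $V=24v^K$. There is a design such that, for every $\varphi\in[0,V]^{\mathcal N}$ with $\varphi_o=0$ and $\varphi_K=V$,*

$$\sum_i\ell_i\sum_{s<t}w^i_{st}\,\psi(\varphi_t-\varphi_s)\ge6\mu.$$

*Proof.* The left side is continuous, linear in the design and convex in $\varphi$. Both variables range over compact convex sets. By the minimax theorem [20], it suffices to find a design for each given $\varphi$.

Let $H_t=\max_{s\le t}\varphi_s$, with $H_t=0$ for $t\le o$. For a level $\theta\in(0,V]$, let $t(\theta)=\min\{t:\varphi_t\ge\theta\}$. Take for $\nu$ the average of the laws of $t(\theta)$ and $t(\theta)-1$, where $\theta$ is uniform.

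Fix a worker $i$. For a level $\theta$, put

$$t=t(\theta),\qquad a=a^t_{i\,j(t)},\qquad\Delta_i(\theta)=\theta-H_a>0.$$

Let $\sigma(\theta)\in2^{\mathbb Z}$ satisfy $\sigma<\Delta_i\le2\sigma$. Set $\theta'=\theta-\sigma$ and $s=t(\theta')-1$. Since $\theta'>H_a$, we have $s\ge\max(a,o)$, so $(s,t)$ is admissible. Also $\varphi_t-\varphi_s\ge\sigma$.

Among the levels that have the same image $\theta'$, keep only the one with the largest $\sigma$. Let $w^i_{st}$ be the measure of the kept levels that produce $(s,t)$, divided by $2V$. On the kept levels, $\theta\mapsto\theta'$ is an injective piecewise translation, so it preserves measure. Hence $(\nu,w)$ is a design.

Levels with the same image use distinct powers of two, and $\psi(\sigma/2)\le\psi(\sigma)/4$. The kept levels therefore carry at least three quarters of $\int\psi(\sigma(\theta))\,d\theta$. This gives

$$\sum_{s<t}w^i_{st}\psi(\varphi_t-\varphi_s)\ge\frac3{8V}\int_0^V\psi\big(\Delta_i(\theta)/2\big)\,d\theta.\tag{13}$$

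We finish with a rising-sun argument. Let $Q_t=\max_{0\le s\le t}(H_s-12v^s)$. For $t\ge k^\circ$, consider the possibly empty interval $(Q_{t-1}+12v^t,\,H_t]$. It lies in $(H_{t-1},H_t]$ and has length $Q_t-Q_{t-1}$. These intervals are disjoint, with total length $Q_K\ge V/2$.

A level $\theta$ in the $t$-th interval has $t(\theta)=t$, and $\theta-H_a\ge12(v^t-v^a)$ for every $a<t$. By (2), (3) and the choice of $j(t)$,

$$\sum_i\ell_i\,\psi\big(\Delta_i(\theta)/2\big)\ge36\mu.$$

Summing (13) with the weights $\ell_i$ gives at least $\frac3{8V}\cdot\frac V2\cdot36\mu\ge6\mu$. ∎

*Proof of Theorem 3.* Assume first that $\max_i\ell_i\le\frac23\ell$, where $\ell=\sum_i\ell_i$. Split the workers into two groups, each of total weight between $\ell/3$ and $2\ell/3$. For the first group, take one worker of weight at least $\ell/3$ if there is one. Otherwise add workers until the total reaches $\ell/3$.

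**The problem.** Take the design of Lemma 4 and put $n=|\mathcal N|^2$. For nodes and admissible pairs, set

$$n_s=\lfloor n\nu_s\rfloor+|\mathcal N|+n\,\mathbf 1_{s=K},\qquad n^i_{st}=\lfloor nw^i_{st}\rfloor+1.$$

Then $\sum_sn_s\le3n$. Node $s$ consists of one *hub* of mass $n_s$ and, for each of the two groups, $n_s$ *ports* of mass $1$. Each of these vertices $e$ is a scalar coordinate in the block of its node. We write $m_e$ for its mass. There are at most $7n$ vertices, and their total mass is at most $9n$.

Worker $i$ owns two kinds of edges.

- For each admissible pair $(s,t)$, it owns $n^i_{st}$ *links* between ports of its own group in $s$ and in $t$. All its links are vertex-disjoint, which the design constraint makes possible.
- It owns the edges joining each hub to that node's ports of the other group.

With $y_e=x_e/\sqrt{m_e}$, and with hubs denoted by their node, define $r=0$ and

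$$h_i(x)=\frac{\ell_i}4\sum_{\{e,e'\}\text{ owned by }i}(y_e-y_{e'})^2-\mathbf 1_{i=i^\circ}\,y_o.$$

In the graph of worker $i$, each vertex $e$ has degree at most $m_e$. The quadratic part of $h_i$ is therefore at most $\frac{\ell_i}2\|x\|^2$, and Assumption 1 holds.

**Node $K$ is hidden.** We show by induction that, at time $k$, the master knows only vertices of nodes $s<k$.

Each connected component of a worker's graph either lies within one node or is a single link. Consider a job sent to $i$ at time $b$ and answered at time $k$. The worker can know only vertices of nodes $s<b$, their partners in its links, and vertices of node $o$ if $i=i^\circ$.

Suppose that its answer reveals a vertex of a node $t\ge k$. If this happens through a link $(s,t)$ with $s<b$, then $j(t)$ is in the mask. So $a^t_{i\,j(t)}\ge b>s$, which contradicts admissibility. Otherwise $t=o$ and $i=i^\circ$, but this worker does not deliver the block of $o$ before time $o+1$. The claim follows, and $\hat x$ vanishes on node $K$.

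**The solution is not small on node $K$.** From now on $y$ denotes the minimizer. Let $C_{ee'}$ be half the total weight $\ell_i$ of the owners of $\{e,e'\}$. Then

$$\sum_{e'}C_{ee'}(y_e-y_{e'})+\mu m_ey_e=\mathbf 1_{e=o}.\tag{14}$$

The graph is connected, so the maximum principle gives $0<y_e\le y_o$. Put $\phi_e=\log(y_o/y_e)$. Dividing (14) by $y_e$ and summing over $e$ yields

$$\sum_i\ell_i\sum_{\{e,e'\}\text{ owned by }i}\psi(\phi_e-\phi_{e'})=\mu\sum_em_e-\frac1{y_o}<9n\mu.\tag{15}$$

For a link from a port $e$ of $s$ to a port $e'$ of $t$, convexity gives

$$\psi\Big(\frac{\phi_t-\phi_s}3\Big)\le\frac13\big(\psi(\phi_e-\phi_s)+\psi(\phi_{e'}-\phi_e)+\psi(\phi_t-\phi_{e'})\big).$$

Sum this over all links, with the weights $\ell_i$. Inside the parentheses, an edge between a hub and a port receives at most the weight of the port's group. This is at most twice the weight of its owners. By (15),

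$$\sum_i\ell_i\sum_{s<t}w^i_{st}\,\psi\Big(\frac{\phi_t-\phi_s}3\Big)<6\mu.$$

If $\phi_K\ge3V$, the vector $\varphi_s=\min(\phi_s/3,V)$ would contradict Lemma 4. Hence $y_K>e^{-72v^K}y_o$.

Summing (14) gives $1\le9n\mu y_o$, so $0<\Gamma=y_o/2\le\frac92n\mu y_o^2$. Finally, since $n_K\ge n$,

$$F(\hat x)-F(x^\star)\ge\frac\mu2\|\hat x-x^\star\|^2\ge\frac\mu2\,n\,y_K^2\ge\frac19e^{-144v^K}\Gamma.$$

**General weights.** Put all the workers in the first group. Let the second group be one fictitious worker of weight $\ell$ with no links, and take its function as $r$. This $r$ is a sum of nonnegative quadratic forms on single nodes, so its proximal operator reveals no new node. The rest of the proof is unchanged. ∎

## 4 Identification and sparsity for $\ell_1$-regularized problems

In this section the blocks are single coordinates and $r=\lambda\|\cdot\|_1$. With $f=\sum_i\pi_if_i$, define

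$$J^\star=\{j:|\nabla f(x^\star)_{[j]}|=\lambda\},\qquad\eta=\min_{j\notin J^\star}\big(\lambda-|\nabla f(x^\star)_{[j]}|\big)>0.$$

The set $J^\star$ contains $\operatorname{supp}(x^\star)$, with equality exactly when the problem is non-degenerate. We assume that $J^\star$ is not the whole index set. We also assume that a bound $\bar\Gamma\ge\Gamma$ is known. For nonnegative losses, $F(x^0)$ will do.

**Automatic dimension reduction.** The variant `SHIFT-ID` maintains a set $J^k$, which initially contains all the coordinates. After step $k\ge k^\circ$, and before sending the next job, it removes every $j$ such that

$$\Big|\sum_i\hat g_{ij}\Big|+\rho_j^k<\lambda,\qquad\text{where }\rho^k_j=5\sum_i\Big(\bar\Gamma\,\ell_{ij}\big/A^{a_{ij}^k}\Big)^{1/2}.\tag{16}$$

From then on, a removed coordinate has $z_{[j]}=0$ and is not shifted. Its reservoir and accounts are deleted. It appears neither in the masks nor in the maximum (3), and pending answers on it are ignored. If no coordinate is left, the method returns $0$.

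**Theorem 5** (Identification). *Under Assumption 1, for every schedule, `SHIFT-ID` satisfies $J^k\supseteq J^\star$, and the bound of Theorem 1 holds with its own clock. Moreover, $J^k=J^\star$ as soon as $k\ge k^\circ$ and*

$$v^k>20\log\frac{200\,ML\bar\Gamma}{\eta^2}.$$

*This equality is reached in finite time if every worker delivers infinitely often each coordinate that is never removed.*

*Proof.* Let $g^\star=\sum_i\nabla h_i(x^\star)$. The optimality conditions give $J^\star=\{j:|g^\star_{[j]}|\ge\lambda\}$. Outside $J^\star$, they also give $x^\star_{[j]}=0$ and $g^\star_{[j]}=\nabla f(x^\star)_{[j]}$.

Suppose inductively that no removal before time $k$ has touched $J^\star$. Then (12) remains valid for all $K<k$. Indeed, (3) still defines the clock when the maximum runs over fewer blocks, and deleting terms only decreases $\Phi$. A removed coordinate has $z_{[j]}=x^\star_{[j]}=0$, so it contributes nothing to (10). Its later jumps are not booked and have $Y_{[j]}=0$, so (11) still holds.

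Apply (12) with $K=a=a_{ij}^k$. The last jump of worker $i$ gives

$$|\hat g_{ij}-\nabla h_i(x^a)_{[j]}|^2\le8\Gamma\ell_{ij}/A^a.$$

The inequality for smooth convex functions and the optimality of $x^\star$ give

$$|\nabla h_i(x^a)_{[j]}-\nabla h_i(x^\star)_{[j]}|^2\le2\ell_{ij}\big(F(x^a)-F(x^\star)\big)\le4\Gamma\ell_{ij}/A^a.$$

Hence $|\sum_i\hat g_{ij}-g^\star_{[j]}|\le\rho_j^k$, and (16) removes no element of $J^\star$. This completes the induction.

Next, use the Cauchy–Schwarz inequality, the bound $e^{t/20}\le2+2\psi(t)$, and (3). For a coordinate still present at step $k$,

$$(\rho_j^k)^2\le\frac{25M\bar\Gamma}{A^k}\sum_i\ell_{ij}\,e^{(v^k-v^{a^k_{ij}})/20}\le\frac{50ML\bar\Gamma}{A^k}.$$

Every $j\notin J^\star$ is removed once $2\rho_j^k<\eta$, which gives the stated threshold. Under the last hypothesis, the remaining coordinates undergo infinitely many sweeps. So either none remains or $v^k\to\infty$. ∎

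On a removed coordinate, $A^kx^k_{[j]}$ is constant, so each worker needs this value only once. After identification and this one update, messages in both directions contain $O(|J^\star|+1)$ numbers. With the masks $S^k=J^\star$, every later epoch is a sweep, and $O(\sqrt\kappa\log(1/\varepsilon))$ further epochs suffice. No growth condition on the epochs is needed.

## 5 Illustrations

We evaluate the clock analytically. Let $T_k$ be the physical time of the $k$-th exchange, and suppose that $T_k-T_{a_{ij}^k}\le\tau_{ij}$ for all $k\ge k^\circ$. Put

$$\tau=\max\Big\{\max_{i,j}\tau_{ij},\ \max_j\Big(\frac1\mu\sum_i\ell_{ij}\tau_{ij}^2\Big)^{1/2}\Big\}.$$

Then

$$v^k\ge(T_k-T_{k^\circ-1})/\tau.\tag{17}$$

Indeed, at a first violation of (17) we would have $v^k-v^{a_{ij}^k}<\tau_{ij}/\tau\le1$ for all pairs. Since $\psi(t)\le t^2$ on $[0,1]$, this contradicts (3). So `SHIFT` needs physical time $O(\tau\log(1/\varepsilon))$ after $T_{k^\circ}$.

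In both examples below, the workers answer in turn, once per round, and the initial masks are full. A block sent every $n$ rounds then has $\tau_{ij}\le n+1$.

**Same delays, same message sizes.** Take $d=M\ge2$ blocks, $\ell_{ij}=(L-\mu)/M$ and $\kappa\ge M$. Each worker sends one designated block only every $n=\lceil\sqrt M\rceil$ rounds, and sends all the other blocks in every round.

If worker $i$ withholds block $i$, then $\tau=O(\sqrt\kappa)$, and $O(\sqrt\kappa\log(1/\varepsilon))$ rounds suffice. This is the rate of unsparsified acceleration, although complete gradients arrive only once every $n$ rounds.

If all the workers withhold block $1$, then (3) lets the clock advance by at most $\operatorname{arccosh}\frac\kappa{\kappa-1}$ every $n$ rounds. By Theorem 3, for large blocks and small $\varepsilon$, every zero-respecting method needs $\Omega(\sqrt{M\kappa}\log(1/\varepsilon))$ rounds in the worst case. The two schedules have the same epochs and the same sweeps.

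**Rare features.** Suppose that $\ell_{ij}=\Lambda_j/M$ with $\Lambda_j\ge\mu$, and let $\Lambda=\max_j\Lambda_j$. Send block $j$ every $\lceil\sqrt{\Lambda/\Lambda_j}\rceil$ rounds. Then $\tau\le3\sqrt{\Lambda/\mu}$, and each worker uploads

$$O\Big(\sum_j\sqrt{\Lambda_j/\mu}\,\log(1/\varepsilon)\Big)$$

blocks. This is the count that accelerated coordinate descent obtains by non-uniform random sampling [1]. Here it is reached with deterministic masks, at the price of computing full local gradients.

## 6 Conclusion

For smooth strongly convex problems, one algorithm converges at the rate given by the clock (3), whatever the masks and delays. For zero-respecting methods, large blocks and smoothness constants that do not vary across blocks, this rate is optimal on each schedule up to a universal factor in the exponent. With $\ell_1$ regularization, identification removes the inactive coordinates from both the messages and the clock.

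We have not optimized the constants $1/20$ and $144$. We also leave open a matching lower bound for general constants $\ell_{ij}$, and the optimal rate when arbitrary masks restrict the downward messages as well.
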